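\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\T}{\top}
\newcommand{\im}{\mathrm{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newenvironment{proof}{\textbf{Proof.~}}{\hfill$\square$}

\begin{document}

\begin{frontmatter}

\title{Static output feedback for discrete-time systems with time-varying input delays: an unbounded gap between a plant and its dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Static output feedback; Time-varying delays; Duality; Discrete-time systems; Dissipativity-based control.
\end{keyword}

\begin{abstract}
This note shows that static output feedback (SOF) stabilization under arbitrarily time-varying input delays is not self-dual, and that the gap is unbounded. For every $N\geq3$, we construct an open-loop unstable discrete-time plant with two inputs, two outputs and at most 20 states that is stabilized by SOF for all delays $1\leq d(k)\leq N$, whereas no gain stabilizes the transposed plant for $1\leq d(k)\leq3$. On these plants, with minimum delay 1, the dissipativity-based linear matrix inequalities of Alves Lima and Madeira cannot certify a maximum delay above 2. Neither can any quadratic functional with a constant matrix, nor any test that treats a plant and its dual alike. The numbers of inputs, outputs and delay values are the smallest possible: we prove that duality holds if the delayed term has rank one or if the delay preserves the order of the samples. Finally, we exhibit a six-channel loop that is stable for every bounded delay, although its transpose is not asymptotically stable for a periodic delay with values 1, 2 and 3.
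\end{abstract}

\end{frontmatter}

\section{Introduction}

Static output feedback (SOF) stabilization is a classical problem \citep{Syrmos1997}, recently proved to be NP-hard \citep{Lofberg2026,Ahmadi2026}. One of its few simple features is self-duality: a gain $K$ stabilizes $(A,B,C)$ if and only if $K^{\T}$ stabilizes $(A^{\T},C^{\T},B^{\T})$. For this reason, sufficient design conditions usually come in dual pairs \citep{Crusius1999}.

A constant delay preserves this symmetry, because transposition does not change the characteristic equation. Adjoint and dual formulations are in fact a standard route from analysis to convex synthesis for delayed systems \citep{Fridman2002,Peet2016}. For time-varying delays, there are two reasons to expect the same. First, small-gain methods \citep{Kao2004,Talitckii2026} rest on $H_\infty$ norms, which are invariant under transposition. Second, a discrete-time delayed loop is a switched linear system in a stacked state \citep{Hetel2008}, and stability under arbitrary switching is also invariant under transposition \citep{Jungers2009}. Neither reason is a proof. Small-gain tests are only sufficient, and the transposes of the stacked matrices are not the stacked matrices of the transposed loop.

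For SOF design with delays, an iterative method was given in \cite{Barreau2018}. Non-iterative linear matrix inequalities (LMIs) for discrete-time plants with an arbitrarily varying input delay were then obtained in \cite{Lima2021}. That work uses dissipativity with respect to the delayed input-output pair, with the Lyapunov-Krasovskii functional (LKF) of \cite{Seuret2015} as storage function, and it proposes other functionals and sharper summation inequalities as the way to improve the certified delay range. Since a static gain commutes with the delay, its model can be read as having either an input delay or an output delay, which again suggests that the problem is self-dual.

In this note, we show that it is not. There are plants of bounded order, with two inputs and two outputs, whose SOF delay margin is arbitrarily large while that of the dual plant equals 2. On them, the LMIs of \cite{Lima2021} certify a maximum delay of at most 2, although the underlying dissipativity notion reaches the true margin. The room for improvement is thus unbounded, but none of it is available to a condition that is symmetric under transposition. We also prove that duality does hold for rank-one delayed terms and for order-preserving delays, so the failure requires several channels and the reordering of samples (see \cite{BreschPietri2018} for control under such delays). It is well known that quadratic functions are conservative for switched systems \citep{Dayawansa1999}. The obstruction found here is different, since it concerns the exact margins and does not depend on any class of functionals. To our knowledge, no counterexample to duality under time-varying delays was previously available.

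\textbf{Notation.} The transpose and conjugate transpose of $Y$ are $Y^{\T}$ and $Y^{*}$, and $\im$ is the imaginary unit. The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $e_1,e_2,\dots$ are the standard basis vectors. For a sequence $v$, $\|v\|_\infty$ is the supremum of $|v(k)|$ over its domain. Intervals of delays contain only integers.

\section{Problem formulation}

Let $\Sigma=(A,B,C)$ denote the plant
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bw(k),\quad y(k)=Cx(k),
\end{equation}
with $x(k)\in\reals^n$, $y(k)\in\reals^p$ and delayed input $w(k)=u(k-d(k))\in\reals^m$. The delay is unknown, is common to all channels, and satisfies $1\leq d_m\leq d(k)\leq d_M$. The law $u(k)=Ky(k)$ gives
\begin{equation}\label{eq:loop}
x(k+1)=Ax(k)+Fx(k-d(k)),\quad F=BKC,
\end{equation}
whose state is the stacked vector $\bar x(k)=(x(k),\dots,x(k-d_M))$. The dual plant $\Sigma^{\T}=(A^{\T},C^{\T},B^{\T})$ with gain $K^{\T}$ gives
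\begin{equation}\label{eq:dual}
x(k+1)=A^{\T}x(k)+F^{\T}x(k-d(k)).
\end{equation}

A loop is called \emph{stable on} $[d_m,d_M]$ if there exist $c>0$ and $\beta\in(0,1)$ such that $|\bar x(k)|\leq c\beta^k|\bar x(0)|$ for all initial states and all delay sequences in that interval. Since there are finitely many delay values, this is equivalent to asymptotic stability for every sequence \citep{Jungers2009}, which is the requirement in \cite{Lima2021}.

A delay is \emph{order-preserving} if $k-d(k)$ is nondecreasing. Stability for order-preserving delays is defined by the same estimate, restricted to such sequences. The \emph{SOF delay margin} $d^\star(\Sigma)$ is the supremum of the $d_M$ for which some $K$ makes \eqref{eq:loop} stable on $[1,d_M]$.

\begin{prob}\label{prob}
Determine when the stability of \eqref{eq:loop} and of \eqref{eq:dual} are equivalent, and by how much $d^\star(\Sigma)$ can exceed both $d^\star(\Sigma^{\T})$ and the bound certified by the LMIs of \cite{Lima2021}.
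\end{prob}

\section{Theoretical preliminaries}

The tools in this section are standard. Short proofs are included for completeness.

\subsection{Stability of time-delayed systems}

A \emph{past solution} is a sequence $x(k)$, $k\leq0$, that satisfies \eqref{eq:loop} for all $k<0$ with some admissible delay.

\begin{lem}\label{lem:past}
Loop \eqref{eq:loop} is stable on $[d_m,d_M]$ if and only if every bounded past solution is zero. The same holds within the class of order-preserving delays.
\end{lem}

\begin{proof}
For necessity, let $j\to-\infty$ in $|\bar x(k)|\leq c\beta^{k-j}|\bar x(j)|$. For sufficiency, we claim that for some $T$ all solutions satisfy $|\bar x(T)|\leq\frac12\max_{0\leq k\leq T}|\bar x(k)|$. Otherwise, take a violating solution for each $T$, normalize the maximum to one, and shift time $T$ to $0$. A diagonal subsequence converges to a bounded past solution with $|\bar x(0)|\geq\frac12$ and with a delay in the same class, a contradiction. The claim gives $|\bar x(k)|\leq\frac12\max_{k-T\leq j<k}|\bar x(j)|$ for all $k\geq T$, and hence uniform exponential decay.
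\end{proof}

\subsection{Dissipativity conditions}

The certificate sought in \cite{Lima2021} is a special case of the following one.

\begin{defn}\label{def:diss}
A \emph{dissipativity certificate} for $\Sigma$ on $[d_m,d_M]$ consists of a function $V(\bar x)\geq0$, a scalar $\epsilon>0$, and matrices $S$, $R\succ0$ and $Q\prec SR^{-1}S^{\T}$ such that
\begin{equation}\label{eq:diss}
\begin{split}
&V(\bar x(k+1))-V(\bar x(k))+\epsilon|x(k)|^2\\
&\qquad\leq y_d^{\T}Qy_d+2y_d^{\T}Sw+w^{\T}Rw
\end{split}
\end{equation}
for all $\bar x(k)$, all $w=w(k)$ and all $d\in[d_m,d_M]$, where $y_d=Cx(k-d)$.
\end{defn}

With $K=-R^{-1}S^{\T}$ and $w=Ky_d$, the right-hand side is nonpositive. Therefore
\begin{equation}\label{eq:decrease}
V(\bar x(k+1))-V(\bar x(k))\leq-\epsilon|x(k)|^2
\end{equation}
along \eqref{eq:loop}, and every solution tends to zero. By a \emph{quadratic LKF} we mean a function $V=\bar x^{\T}\mathcal P\bar x$, with a constant matrix $\mathcal P\succeq0$, that satisfies \eqref{eq:decrease} for all states and all $d\in[d_m,d_M]$. The design LMIs and the analysis LMIs of \cite{Lima2021} are strict, and each produces a quadratic LKF when feasible.

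\subsection{Minimal realizations}

The uncontrollable or unobservable eigenvalues of a plant are called its hidden modes.

\begin{lem}\label{lem:min}
A gain stabilizes $\Sigma$ on $[d_m,d_M]$ if and only if it stabilizes the minimal part of $\Sigma$ there and all hidden modes lie in the open unit disc.
\end{lem}

\begin{proof}
In Kalman coordinates, $A$ is block upper triangular with three diagonal blocks, the third block of $B$ is zero, the first block of $C$ is zero, and the middle blocks form the minimal part. Then \eqref{eq:loop} is block triangular, and $K$ enters its diagonal only in the middle block. Each diagonal subsystem is obtained by setting the later blocks of $x$ to zero, which gives necessity. Conversely, the blocks of a bounded past solution vanish one after another, from last to first, and Lemma~\ref{lem:past} applies.
\end{proof}

\section{Main results}

We first identify two situations in which duality holds. We then show that it fails by an unbounded amount in the smallest remaining case.

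\subsection{Cases in which duality holds}

\begin{thm}\label{thm:positive}
Let $1\leq d_m\leq d_M$.
\begin{enumerate}[(i)]
\item If $\operatorname{rank}F\leq1$, then \eqref{eq:loop} is stable on $[d_m,d_M]$ if and only if \eqref{eq:dual} is.
\item For any $F$, \eqref{eq:loop} is stable for order-preserving delays in $[d_m,d_M]$ if and only if \eqref{eq:dual} is.
\end{enumerate}
In particular, if $\min(m,p)=1$ or $d_M-d_m\leq1$, then $K$ stabilizes $\Sigma$ on $[d_m,d_M]$ if and only if $K^{\T}$ stabilizes $\Sigma^{\T}$ there.
\end{thm}

\begin{proof}
(i) Write $F=bc^{\T}$. The plants $(A,b,c^{\T})$ and $(A^{\T},c,b^{\T})$ have the same scalar transfer function and the same characteristic polynomial. Their minimal parts are therefore similar, and their hidden modes coincide. Apply Lemma~\ref{lem:min} with unit gain.

(ii) We apply the classical adjoint pairing \citep{Hale1993} to the increments of the state. By symmetry, one implication is enough. Assume that \eqref{eq:dual} is stable for order-preserving delays. Let $x$ be a bounded past solution of \eqref{eq:loop} with $f(k)=k-d(k)$ nondecreasing, and extend it to $\integers$ by keeping $d(k)=d(-1)$ for $k\geq0$.

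For $j\in\integers$, let $g(j)$ be the unique $k$ with $f(k)\leq j<f(k+1)$. Then $g$ is nondecreasing. Moreover $d(k+1)\leq k-j\leq d(k)$ for $k=g(j)$, so $g(j)-j\in[d_m,d_M]$. The increments $v(k)=x(k+1)-x(k)$ satisfy
\begin{equation}\label{eq:increments}
v(k+1)=Av(k)+F\sum_{j:\,g(j)=k}v(j).
\end{equation}
Fix $T\in\integers$ and $\xi\in\reals^n$. Set $\lambda(j)=0$ for $j>T$, $\lambda(T)=\xi$, and
\[
\lambda(j)=A^{\T}\lambda(j+1)+F^{\T}\lambda(g(j)+1),\quad j<T.
\]
The sequence $l\mapsto\lambda(T-l)$ solves \eqref{eq:dual} with delay $g(j)-j$, where $j=T-l-1$. Its delayed argument $T-1-g(T-l-1)$ is nondecreasing in $l$. Hence $\lambda$ is absolutely summable. Multiplying \eqref{eq:increments} by $\lambda(k+1)^{\T}$ and summing over $k<T$ gives
\[
\sum_{j\leq T}\lambda(j)^{\T}v(j)=\sum_{j<T}\lambda(j)^{\T}v(j),
\]
that is, $\xi^{\T}v(T)=0$. As $T$ and $\xi$ are arbitrary, $x$ is constant and $(I-A-F)x=0$. This matrix is invertible, since \eqref{eq:dual} has no nonzero constant solution. Thus $x=0$, and Lemma~\ref{lem:past} applies.

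Finally, every delay is order-preserving when $d_M-d_m\leq1$.
\end{proof}

In these cases, the LMIs of \cite{Lima2021} may be solved for $\Sigma^{\T}$ and the resulting gain transposed, which provides a second design condition.

\subsection{An unbounded gap}

By Theorem~\ref{thm:positive}, a counterexample needs at least two inputs, two outputs and three delay values. The next theorem shows that these suffice.

\begin{thm}\label{thm:gap}
For every integer $N\geq3$, there exists a controllable and observable plant $\Sigma$, with $m=p=2$, $n\leq20$ and a real open-loop pole larger than one, such that:
\begin{enumerate}[(i)]
\item $K=I$ stabilizes $\Sigma$ on $[1,N]$;
\item for every $K\in\reals^{2\times2}$, the dual loop \eqref{eq:dual} has an unbounded solution, either for $d(k)\equiv1$ or for the $4$-periodic delay
\begin{equation}\label{eq:periodic}
(d(0),d(1),d(2),d(3))=(1,3,3,2);
\end{equation}
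\item for every $K$ and every $d_M\geq3$, loop \eqref{eq:loop} has no quadratic LKF on $[1,d_M]$.
\end{enumerate}
In particular, $d^\star(\Sigma)\geq N$ and $d^\star(\Sigma^{\T})=2$.
\end{thm}

\begin{proof}
Steps 1--4 treat a sixth-order core plant with the fixed gain $I$. Step 5 adds slow dynamics that rule out all gains far from $I$, and Step 6 concludes.

Let $\mu=9/10$, $\bar\mu=1/10$, $\kappa=21/20$, and
\[
J=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-1&0&0&0\end{bmatrix},\quad
\hat B=\begin{bmatrix}0&0\\0&0\\1&0\\0&1\end{bmatrix},\quad
\hat C^{\T}=\begin{bmatrix}0&1\\0&1\\1&0\\0&1\end{bmatrix}.
\]
The matrix $J$ is orthogonal and $J^4=-I$. For a small $\eta>0$, the core plant $\Sigma_c=(A_c,B_c,C_c)$ has states $r\in\reals^4$ and $q\in\reals^2$, and is given by
\begin{equation}\label{eq:core}
\begin{cases}
r(k+1)=(1-\eta)Jr(k)+\eta\kappa\hat Bw(k),\\
q(k+1)=w(k),\\
y(k)=-\bar\mu\hat Cr(k)-\mu q(k).
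\end{cases}
\end{equation}
For small $\eta$, $r(k+4)$ is close to $-r(k)$. A long delay can then do little more than select among eight rotated copies of one vector. The first step bounds the effect of any such selection.

\emph{Step 1: a norm inequality.} Let $c_1,c_2$ be the columns of $\hat C^{\T}$, and let $c_\pm=c_2\pm c_1$. Put $[\xi]_c=\max_{j\in\integers}|c^{\T}J^j\xi|$ and
\[
\|\xi\|=\max\Big\{\frac{[\xi]_{c_1}}{3},\ \frac{[\xi]_{c_2}}{8},\ \frac{[\xi]_{c_+}+[\xi]_{c_-}}{19}\Big\}.
\]
This is a norm on $\reals^4$, since $[\xi]_{c_1}=\max_l|\xi_l|$, and $J$ preserves it. Let $\mathcal W(\xi)$ be the convex hull of the vectors $\hat CJ^j\xi$, $j\in\integers$. It is symmetric about the origin. We claim that, for all $w^0,\dots,w^3\in\mathcal W(\xi)$,
\begin{equation}\label{eq:key}
\|\zeta\|\leq\tfrac{15}{4}\|\xi\|,\quad\text{where }\zeta=\sum_{s=0}^3J^s\hat Bw^s.
\end{equation}
Take $\|\xi\|=1$ and write $\sigma_\pm=[\xi]_{c_\pm}$, so that $\sigma_++\sigma_-\leq19$. Every $w\in\mathcal W(\xi)$ satisfies
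\[
|w_1|\leq3,\quad|w_2|\leq8,\quad|w_2\pm w_1|\leq\sigma_\pm.
\]
The row vectors $c^{\T}J^j\hat B$ are
\[
\begin{array}{c|cccc}
 &j=0&j=1&j=2&j=3\\\hline
c_1&(1,0)&(0,1)&(0,0)&(0,0)\\
c_2&(0,1)&(1,0)&(1,1)&(-1,1)\\
c_+&(1,1)&(1,1)&(1,1)&(-1,1)\\
c_-&(-1,1)&(1,-1)&(1,1)&(-1,1)
\end{array}
\]
For any $j$, the number $c^{\T}J^j\zeta$ is obtained by applying the four vectors in the row of $c$, up to order and sign, to $w^0,\dots,w^3$ and adding. Hence $[\zeta]_{c_1}\leq11$ and $[\zeta]_{c_2}\leq11+19=30$.

Now consider $|c_+^{\T}J^j\zeta|+|c_-^{\T}J^l\zeta|$. The first term uses the sum $w_2+w_1$ at three indices $s$ and the difference $w_2-w_1$ at one. The second uses the difference at three indices and the sum at one. An index that receives one sum and one difference contributes at most
\[
|w_2+w_1|+|w_2-w_1|=2\max(|w_1|,|w_2|)\leq16.
\]
If the two exceptional indices coincide, the total is at most $64$. Otherwise it is at most $32+2\sigma_++2\sigma_-\leq70$. Since $\max\{11/3,30/8,70/19\}=15/4$, \eqref{eq:key} follows. In particular, $\|\hat B\hat C\xi\|\leq\frac{15}{4}\|\xi\|$.

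\emph{Step 2: $K=I$ stabilizes $\Sigma_c$ on $[1,N]$ whenever $0<\eta<1/(12800(N+1))$.} Take a bounded past solution and let $M=\sup_{k\leq0}\|r(k)\|$. With $f(k)=k-d(k)$, we have $w(k)=-\bar\mu\hat Cr(f(k))-\mu w(f(k)-1)$. Iterating gives
\begin{equation}\label{eq:series}
w(k)=-\bar\mu\sum_{j\geq0}(-\mu)^j\hat Cr(k_j),
\end{equation}
where $k_0=f(k)$ and $k_{j+1}=f(k_j-1)$. The absolute values of the coefficients add up to one, so $\|\hat Bw(k)\|\leq\frac{15}{4}M$. As $\frac{15}{4}\kappa=\frac{63}{16}<4$, it follows that $\|r(k+1)-Jr(k)\|\leq5\eta M$. Therefore
\begin{equation}\label{eq:drift}
\|r(l)-J^{l-k}r(k)\|\leq5\eta M|l-k|,\quad k,l\leq0.
\end{equation}

Fix $k\leq-4$ and $s\in\{0,1,2,3\}$. In the series \eqref{eq:series} for $w(k+s)$, replace every sample $r(l)$ by $J^{l-k}r(k)$. The result $\hat w^s$ lies in $\mathcal W(r(k))$. The $j$th sample has $|l-k|\leq(j+1)(N+1)$, and $\bar\mu\sum_j(j+1)\mu^j=10$. Thus \eqref{eq:drift} gives
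\[
\|\hat B(w(k+s)-\hat w^s)\|\leq\tfrac{15}{4}\cdot50(N+1)\eta M.
\]
On the other hand,
\begin{equation*}
\begin{split}
r(k+4)={}&-(1-\eta)^4r(k)\\
&+\eta\kappa\sum_{s=0}^3(1-\eta)^{3-s}J^{3-s}\hat Bw(k+s).
\end{split}
\end{equation*}
Apply \eqref{eq:key} to the vectors $(1-\eta)^{3-s}\hat w^s\in\mathcal W(r(k))$ and take the supremum over $k$. This yields
\begin{equation*}
\begin{split}
M&\leq\big[(1-\eta)^4+\tfrac{63}{16}\eta+750\kappa(N+1)\eta^2\big]M\\
&\leq\big[1-\tfrac{1}{16}\eta+800(N+1)\eta^2\big]M.
\end{split}
\end{equation*}
The last bracket is smaller than one, so $r=0$. Then $w=0$ and $q=0$ by \eqref{eq:series}, and Lemma~\ref{lem:past} applies.

\emph{Step 3: the dual core loop is unstable.} Let $\varrho_1(\Sigma,K)$ be the spectral radius of the monodromy matrix of \eqref{eq:dual} under the delay \eqref{eq:periodic}. We show that $\varrho_1(\Sigma_c,I)>1$ for all small $\eta>0$. After a rescaling of $r$ and $q$, the plant $\Sigma_c^{\T}$ reads
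\begin{equation}\label{eq:dualcore}
\begin{split}
r(k+1)&=(1-\eta)J^{\T}r(k)+\eta\kappa\hat C^{\T}w(k),\\
y(k)&=-\bar\mu\hat B^{\T}r(k)-\mu w(k-1).
\end{split}
\end{equation}
The delay \eqref{eq:periodic} imposes
\begin{equation}\label{eq:reads}
\begin{gathered}
w(0)=w(2)=y(-1),\\ w(1)=y(-2),\quad w(3)=y(1).
\end{gathered}
\end{equation}
We look for a solution with $r(0)=\xi\neq0$, $r(k+4)=-\theta r(k)$ and $w(k+4)=-\theta w(k)$, where
\[
\theta=(1-\eta)^4+\eta\kappa\lambda,\qquad 3.9\leq\lambda\leq4.
\]
Given $\xi$, the state equations for $k=0,1,2$ and \eqref{eq:reads} form a square linear system in $r(1),r(2),r(3)$ and $w(0),\dots,w(3)$. At $\eta=0$, we have $\theta=1$, and its unique solution is $r(k)=J^{-k}\xi$ with
\begin{gather*}
w(0)=w(2)=(-\xi_4,\xi_1),\quad w(1)=(\xi_1,\xi_2),\\
w(3)=-\bar\mu(\xi_2,\xi_3)-\mu(-\xi_4,\xi_1).
\end{gather*}
For small $\eta$, the system therefore has a unique solution, which is linear in $\xi$ and continuous in $(\eta,\lambda)$. For $\eta>0$, the remaining condition $r(4)=-\theta\xi$ is equivalent to $L(\eta,\lambda)\xi=\lambda\xi$, where
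\[
L(\eta,\lambda)\xi=\sum_{k=0}^3(1-\eta)^{3-k}J^{k+1}\hat C^{\T}w(k).
\]
Substituting the values above gives
\[
L(0,\lambda)=L_0=\begin{bmatrix}3+\mu&0&\bar\mu&0\\-\bar\mu&1&\bar\mu&-1\\0&-\mu&0&-\mu\\-\bar\mu&-1&\bar\mu&1\end{bmatrix}.
\]
In the coordinates $\xi_2-\xi_4$, $\xi_1$, $\xi_3$, $\xi_2+\xi_4$, one finds that $\det(\lambda I-L_0)$ equals
\[
(\lambda-2)\big[(\lambda-3-\mu)(\lambda^2+2\mu\bar\mu)-2\mu\bar\mu^2\big].
\]
This is negative at $\lambda=3.9$ and positive at $\lambda=4$. By continuity, for every small $\eta>0$, $\det(\lambda I-L(\eta,\lambda))$ vanishes at some $\lambda\in(3.9,4)$. The required solution then exists, and
\[
\theta\geq1-4\eta+3.9\kappa\eta=1+0.095\eta>1.
\]

\emph{Step 4: an obstruction to quadratic LKFs.} Let $\alpha=e^{\im\pi/3}$. For any plant and gain, consider the complex recursion
\begin{equation}\label{eq:mix}
\begin{split}
x(k+1)=Ax(k)+\alpha^kF\big[&\RE(\alpha^{-k}x(k-1))\\
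&+\im\IM(\alpha^{-k}x(k-3))\big].
\end{split}
\end{equation}
In the variable $\alpha^{-k}x(k)$, it is time-invariant and linear over $\reals$. Let $\varrho_2(\Sigma,K)$ be its spectral radius.

Suppose that \eqref{eq:loop} has a quadratic LKF on $[1,d_M]$, with $d_M\geq3$. Its extension $\bar x^*\mathcal P\bar x=V(\RE\bar x)+V(\IM\bar x)$ is unchanged when $\bar x$ is multiplied by $\alpha$. In passing from $\alpha^{-k}\bar x(k)$ to $\alpha^{-k}\bar x(k+1)$, the real part makes one step of \eqref{eq:loop} with $d=1$, and the imaginary part makes one with $d=3$. Hence \eqref{eq:decrease} holds along \eqref{eq:mix}, and all its solutions tend to zero. Consequently, $\varrho_2(\Sigma,K)>1$ excludes a quadratic LKF.

Now take \eqref{eq:core} with $\eta=0$ and $K=I$. Try $r=0$ and $q(k)=\gamma z^ke_1$, where $z=\sqrt t\,\alpha$, $t>0$ and $\gamma\in\mathbb C$. This solves \eqref{eq:mix} if
\[
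\RE[\gamma(z+\mu z^{-1})]=0,\qquad\IM[\gamma(z+\mu z^{-3})]=0.
\]
The determinant of these two real equations in $\gamma$ is
\[
\RE\big[(z+\mu z^{-1})\overline{(z+\mu z^{-3})}\big]=t-\frac{\mu}{2}\Big(1+\frac1t+\frac{\mu}{t^2}\Big).
\]
It is negative at $t=1$ and positive at $t=2$, so it has a root $t>1$. Thus $\varrho_2(\Sigma_c,I)>1$ at $\eta=0$ and, by continuity, for all small $\eta$.

Fix $\eta>0$ such that Steps 2--4 apply. By continuity, there is $\delta\in(0,1)$ such that $\varrho_1(\Sigma_c,K)>1$ and $\varrho_2(\Sigma_c,K)>1$ on the compact set
\[
\mathcal K=\{K:\ |(K-I)_{ab}|\leq\delta\text{ for }a,b=1,2\}.
\]

\emph{Step 5: confining the gain to $\mathcal K$.} For $0\leq\nu\leq1/5$, let $\Sigma_\nu$ be the plant
\begin{equation}\label{eq:aug}
\begin{cases}
x_0(k+1)=A_cx_0(k)+B_c(w(k)-h(k-1)),\\
x_l(k+1)=(1-l\nu)x_l(k)+\nu H_lv(k),\\
y(k)=C_cx_0(k)+h(k),
\end{cases}
\end{equation}
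where $l=1,\dots,5$, $x_l\in\reals^2$, $h=x_1+\dots+x_5$ and $v(k)=w(k)-y(k-1)$. Counting the stored values $h(k-1)$ and $y(k-1)$, its order is $6+10+4=20$. Since $w(k)-h(k-1)=v(k)+C_cx_0(k-1)$, the transfer matrix from $v$ to $y$ is
\begin{gather*}
G(z)=G_c(z)+\sum_{l=1}^5\frac{\nu H_l}{z-1+l\nu},\\
G_c(z)=C_c(zI-A_c-z^{-1}B_cC_c)^{-1}B_c.
\end{gather*}
By Step 2 with $d\equiv1$, the inverse exists for all $z\geq1$.

Let $D_1,\dots,D_4$ be the matrices $(4/\delta)e_be_a^{\T}$, $a,b\in\{1,2\}$, and let $D_5$ be $-4/\delta$ times the $2\times2$ all-ones matrix. Put $z_j=1+j\nu$ and define the $H_l$ by
\[
\sum_{l=1}^5\frac{H_l}{j+l}=z_jD_j-G_c(z_j),\quad j=1,\dots,5.
\]
The Cauchy matrix $[1/(j+l)]$ is invertible, so the $H_l$ are well defined and continuous in $\nu\in[0,1/5]$. For $\nu>0$, they give $G(z_j)=z_jD_j$.

Let $\nu>0$, $d\equiv1$ and $E=K-I$, so that $v(k)=Ey(k-1)$. Every zero $z>1$ of $\chi(z)=\det(I-z^{-1}EG(z))$ yields a nonzero closed-loop solution proportional to $z^k$. The function $\chi$ is continuous on $(1,\infty)$ and tends to $1$ at infinity. If it has no zero there, then, since each $D_j$ has rank one,
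\[
0<\chi(z_j)=1-\operatorname{tr}(ED_j),\quad j=1,\dots,5.
\]
This says that every entry of $E$ is below $\delta/4$ and that the sum of the four entries exceeds $-\delta/4$. Hence $K\in\mathcal K$. In other words, every $K\notin\mathcal K$ gives a real characteristic root larger than one for $d\equiv1$.

We next check that $K=I$ stabilizes $\Sigma_\nu$ on $[1,N]$ for small $\nu>0$. For a bounded past solution, put $b(k)=h(k-d(k))-h(k-1)$. Then
\[
x_0(k+1)=A_cx_0(k)+B_cC_cx_0(k-d(k))+B_cb(k).
\]
Step 2 and variation of constants give $\|x_0\|_\infty\leq c_0\|b\|_\infty$, with $c_0$ independent of $\nu$ and of the delay. From
\[
v(k)=C_c\big(x_0(k-d(k))-x_0(k-1)\big)+b(k),
\]
we get $\|v\|_\infty\leq(2c_0|C_c|+1)\|b\|_\infty$. Furthermore, \eqref{eq:aug} gives $\|x_l\|_\infty\leq|H_l|\|v\|_\infty/l$, and hence $|x_l(k+1)-x_l(k)|\leq2\nu|H_l|\|v\|_\infty$. Thus
\[
\|b\|_\infty\leq2\nu N\Big(\sum_{l=1}^5|H_l|\Big)\|v\|_\infty.
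\]
The $H_l$ are bounded in $\nu$, so for small $\nu$ these estimates force $v=b=0$. The whole solution then vanishes, and Lemma~\ref{lem:past} applies.

\emph{Step 6: conclusion.} In the coordinates of Lemma~\ref{lem:min}, the matrices defining $\varrho_1$ and $\varrho_2$ are block triangular. Hence $\varrho_j>1$ for the minimal part implies $\varrho_j>1$ for the plant, and the converse holds if the hidden modes lie in the open unit disc.

The matrix $A_c$ is Schur stable, and at $\nu=0$ the plant \eqref{eq:aug} has the same transfer matrix from $w$ to $y$ as $\Sigma_c$. Therefore $\varrho_1(\Sigma_\nu,K)>1$ and $\varrho_2(\Sigma_\nu,K)>1$ for $\nu=0$ and all $K\in\mathcal K$. By continuity and compactness, this persists for small $\nu>0$. Fix such a $\nu$, small enough for Step 5, and let $\Sigma$ be the minimal part of $\Sigma_\nu$.

By Lemma~\ref{lem:min}, (i) holds and the hidden modes of $\Sigma_\nu$ are stable. All the instabilities found above therefore belong to $\Sigma$. For $K\in\mathcal K$, (ii) follows from $\varrho_1>1$ and (iii) from $\varrho_2>1$. For $K\notin\mathcal K$, both follow from the characteristic root larger than one, which \eqref{eq:loop} and \eqref{eq:dual} share when $d\equiv1$. Taking $K=0\notin\mathcal K$ gives the unstable open-loop pole. Finally, $K=I$ stabilizes $\Sigma^{\T}$ on $[1,2]$ by Theorem~\ref{thm:positive}, so $d^\star(\Sigma^{\T})=2$.
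\end{proof}

The sign argument in Step 5 is the one behind the parity interlacing property \citep{Youla1974}. Plants built by interpolation to restrict the stabilizing gains also appear in the hardness reduction of \cite{Barkai2026}. The consequences of Theorem~\ref{thm:gap} for design conditions are collected next.

\begin{cor}\label{cor}
Let $\Sigma$ be the plant of Theorem~\ref{thm:gap}, and let $d_m=1$.
\begin{enumerate}[(i)]
\item For $d_M\geq3$, the design LMIs of \cite{Lima2021} are infeasible for every value of their scalar parameter, and the analysis LMIs are infeasible for every gain.
\item Every sufficient condition for SOF stabilizability that gives the same answer for a plant and its dual fails on $\Sigma$ for $d_M\geq3$.
\item $\Sigma$ has a dissipativity certificate on $[1,N]$, whereas $\Sigma^{\T}$ has none on $[1,3]$.
\end{enumerate}
\end{cor}

\begin{proof}
Item (i) follows from Theorem~\ref{thm:gap}(iii). Item (ii) and the second half of (iii) follow from Theorem~\ref{thm:gap}(ii).

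It remains to build a certificate from a stabilizing gain $K$. Following \cite{Rota1960}, let $V(\bar x)^{1/2}$ be the supremum of $\beta^{-k}|\bar x(k)|$ over all $k\geq0$ and all closed-loop solutions starting at $\bar x$. This is a norm, and each closed-loop step contracts it by the factor $\beta$. Hence, for an arbitrary input $w$ and some $c>0$,
\begin{equation*}
\begin{split}
V(\bar x(k+1))&\leq\big(\beta V(\bar x(k))^{1/2}+c|w-Ky_d|\big)^2\\
&\leq\beta V(\bar x(k))+\tau|w-Ky_d|^2,
\end{split}
\end{equation*}
where $\tau=c^2/(1-\beta)$. Choose $\epsilon>0$ with $(1-\beta)V(\bar x(k))\geq\epsilon(|x(k)|^2+|y_d|^2)$ for all states and delays. Then \eqref{eq:diss} holds with $R=\tau I$, $S=-\tau K^{\T}$ and $Q=\tau K^{\T}K-\epsilon I$.
\end{proof}

The last argument applies to any plant, so the dissipativity notion of \cite{Lima2021} loses nothing when the storage function is unrestricted. What it lacks is a dualization rule.

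Item (ii) covers small-gain tests with constant scalings, with the loop opened at the input or at the output. Indeed, for any transfer matrix $G$, the $H_\infty$ norm of $XGX^{-1}$ is unchanged when $(G,X)$ is replaced by $(G^{\T},X^{-\T})$. Note also that, by Theorem~\ref{thm:positive}, $K=I$ stabilizes $\Sigma^{\T}$ for all order-preserving delays in $[1,N]$. The drop of its margin to 2 is caused entirely by reordering.

\section{Numerical example}

If $A$ has an eigenvalue outside the closed unit disc, no fixed gain tolerates all delays. This follows from Hurwitz's theorem, since $\det(zI-A-z^{-d}F)$ tends to $\det(zI-A)$ locally uniformly on $|z|>1$. For a stable plant, however, the gap can be infinite, as the following example with rational data shows.

Identify $\mathbb C^3$ with $\reals^6$, so that transposition of real matrices corresponds to conjugate transposition. Let $\omega=(3+4\im)/5$. It has modulus one and is not a root of unity, because the only roots of unity in $\mathbb Q(\im)$ are $\pm1$ and $\pm\im$. Set
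\[
M_1=\begin{bmatrix}0&0&\omega\\0&\omega&0\\1&0&0\end{bmatrix},\qquad
M_4=\begin{bmatrix}0&\omega^2&0\\\omega&0&0\\\omega&0&0\end{bmatrix},
\]
and consider the plant
\begin{equation}\label{eq:fir}
y(k)=\tfrac12\big(M_1^*w(k-1)+M_4^*w(k-4)\big),
\end{equation}
realized by storing the last four inputs. Here $m=p=6$, $n=24$, and $A$ is nilpotent.

\begin{prop}
With $K=I$, plant \eqref{eq:fir} is stable on $[1,N]$ for every $N$. The dual loop has a solution that does not tend to zero for the $4$-periodic delay $(d(0),d(1),d(2),d(3))=(1,3,1,2)$.
\end{prop}

\begin{proof}
Since $A$ is nilpotent, it is enough to work with the input-output recursions. The dual loop is
\[
y(k)=\tfrac12\big(M_1w(k-1)+M_4w(k-4)\big),
\]
with $w(k)=y(k-d(k))$. For the stated delay, the samples $a_j=y_1(4j+1)$, $b_j=y_2(4j+2)$ and $c_j=y_3(4j+3)$ obey the closed recursion
\begin{gather*}
2a_j=\omega c_{j-1}+\omega^2b_{j-2},\quad 2b_j=\omega b_{j-1}+\omega a_{j-1},\\
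2c_j=a_j+\omega a_{j-1}.
\end{gather*}
It has the solution $a_j=b_j=c_j=\omega^j$, which proves the second claim.

For the first claim, take a bounded past solution with delays in $[1,N]$, and let $Y_l=\sup_{k\leq0}|y_l(k)|$. With $f(k)=k-d(k)$, every $\xi\in\mathbb C^3$ satisfies
\begin{equation}\label{eq:unroll}
\begin{split}
2\xi^*y(k)={}&(M_1\xi)^*y(f(k-1))\\&+(M_4\xi)^*y(f(k-4)).
\end{split}
\end{equation}
Taking $\xi=e_2$ and $\xi=e_3$ gives $Y_2\leq Y_1$ and $Y_3\leq Y_1/2$. Hence $|\xi^*y(k)|\leq\|\xi\|_\circ Y_1$, where $\|\xi\|_\circ=|\xi_1|+|\xi_2|+\frac12|\xi_3|$. A direct computation shows that
\[
\|M_1\xi\|_\circ+\|M_4\xi\|_\circ=2\|\xi\|_\circ.
\]
Let $T=2\ell+1$ and apply \eqref{eq:unroll} $T$ times, starting from $\xi=e_1$. We obtain
\begin{equation}\label{eq:words}
y_1(k)=2^{-T}\sum_W(We_1)^*y(k_W),
\end{equation}
where $W$ runs over the $2^T$ words of length $T$ in $M_1,M_4$, and $\sum_W\|We_1\|_\circ=2^T$. Each application moves time back by between $2$ and $N+4$ steps. The times $k_W$ therefore take at most $T(N+2)+1$ values.

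We have $M_1^2=\operatorname{diag}(\omega,\omega^2,\omega)$ and $M_4^2e_1=\omega^3e_1$. For nonnegative integers with $a+b+c=\ell$, it follows that
\[
M_1^{2a}M_4M_1^{2b}M_4^{2c}e_1=\omega^{\ell+1+2c}(\omega^ae_2+e_3).
\]
These $(\ell+1)(\ell+2)/2$ vectors are distinct, and their second and third entries have modulus one. There is thus $\delta>0$, depending only on $\ell$, such that any two of them satisfy
\[
\|\xi+\xi'\|_\circ\leq\|\xi\|_\circ+\|\xi'\|_\circ-\delta.
\]
Choose $\ell$ with $(\ell+1)(\ell+2)/2>(2\ell+1)(N+2)+1$. For each $k$, two of these words then share the same time $k_W$. Combining their terms in \eqref{eq:words} gives $|y_1(k)|\leq(1-2^{-T}\delta)Y_1$. Hence $Y_1=0$, the solution is zero, and Lemma~\ref{lem:past} applies.
\end{proof}

The decay rate in this example depends on $N$. The construction was suggested by the fact that reversing a finite automaton can greatly increase its number of states \citep{Leiss1981}. In the dual loop, the delay has to keep one phase aligned, and time itself can index that phase. In the original loop it would have to keep two independent phases aligned, and a bounded delay does not provide enough samples for this.

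\section{Conclusion}

Under time-varying input delays, discrete-time SOF stabilization is self-dual for a single input or output and for order-preserving delays. With two inputs, two outputs and bounded order, the delay margin can be arbitrarily large while that of the dual plant is 2. On the plants constructed here, the bound certified in \cite{Lima2021} can be improved by an arbitrarily large factor, but neither by a quadratic LKF with a constant matrix nor by a test that is symmetric under transposition. We do not claim that the order 20 is minimal. It remains open whether the particular LMIs of \cite{Lima2021} can certify a loop whose transpose is unstable, and whether the same gap occurs in continuous time.

\end{document}
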